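\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Short Proof that Min-Sum Time Disjoint Walks is APX-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In min-sum Time Disjoint Walks, each of \(k\) trips in a digraph with positive integer arc lengths must be given a route and a departure delay. No two trips may be at one vertex simultaneously, and the sum of the arrival times is to be minimized. Bayen, Goodman and Vinitsky proved that this problem is APX-hard even on DAGs of maximum total degree three.

We give a shorter proof of their theorem, by an L-reduction from bounded-degree Vertex Cover. Each vertex becomes a trip with a single route, and each edge becomes a trip that must share part of the route of one of its endpoints. The least possible total delay is then exactly the size of a smallest vertex cover.
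\end{abstract}

\section{Introduction}
\subsection{Related work}
The Disjoint Paths problem asks for routes between given pairs of vertices, no two of which meet. Vehicles need less than this, since they can use the same junction at different times. Bayen, Goodman and Vinitsky~\cite{BGV} modeled this situation by the problem \emph{Time Disjoint Walks} (TDW). Their main hardness theorem states that min-sum TDW is APX-hard on directed acyclic graphs (DAGs) of maximum degree three.

Their proof, the only earlier one that we know of, adapts the standard reduction from satisfiability to Disjoint Paths. It starts from MAX-E2SAT with at most three occurrences of each variable, and encodes a truth value as a choice between two routes. A solution can also delay the trip of a variable, and this has no meaning in the encoding. So before an assignment is read off, the solution goes through a repair loop that reroutes such trips and moves their delays onto clause trips, and the loop must be shown to preserve feasibility without raising the cost.

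Hardness is also known in nearby models where the routes are prescribed. Busch et al.~\cite{BMMS} reduce vertex coloring to the scheduling of bufferless packets. Kottinger et al.~\cite{KGASL} reduce min-sum coloring to minimizing the number of waiting steps inserted into a multi-agent plan. Both reductions let a delay stand for a color, as does the NP-hardness proof for ``runways'' in~\cite{BGV}. None of these three results is the theorem above, which requires degree three, a free choice of routes, and a constant-factor gap in a sum that includes the travel times.

\subsection{Contributions}
We reprove the APX-hardness theorem of~\cite{BGV} in full. The only outside result used is the APX-hardness of bounded-degree Vertex Cover, which takes the place of bounded-occurrence MAX-E2SAT. The idea is to store the yes/no decision about a vertex in the \emph{delay} of its trip, and to give that trip no choice of route. This has two effects:
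\begin{itemize}
\item The network is just a family of disjoint paths with entry and exit arcs, and feasibility amounts to one condition of the form \(d_e\neq d_v\) per edge.
\item No solution has to be repaired. The routes of any solution already form a vertex cover, and its delays pay for that cover.
\end{itemize}

Several ingredients come from~\cite{BGV}: trips that choose between two routes, sharing an arc instead of a vertex to keep the degree at three, and arc lengths that synchronize all trips. Indeed, for a cubic graph our network is theirs for the monotone formula \(\bigwedge_{uv}(x_u\lor x_v)\), with the negative route of each variable deleted. What is new is this deletion and the resulting analysis in terms of vertex covers.

Section~\ref{sec:tdw} defines the problem, and Section~\ref{sec:prelim} recalls L-reductions. The proof is in Section~\ref{sec:hardness}, and Section~\ref{sec:conclusions} concludes.

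\section{Time Disjoint Walks}\label{sec:tdw}
Let \(G\) be a digraph with arc lengths \(\lambda:E(G)\to\Z_{\geq1}\). The degree of a vertex is its indegree plus its outdegree, and \(\Delta\) is the maximum degree. A \emph{trip} consists of a delay \(d\in\Z_{\geq0}\) and a walk \(W=(w_1,\dots,w_l)\), whose total length we write as \(\lambda(W)\). The trip \emph{visits} \(w_j\) at time
\[
d+\sum_{i<j}\lambda(w_i,w_{i+1}).
\]
Two trips \emph{collide} if they visit some vertex at the same time.

\begin{definition}[Min-sum TDW~\cite{BGV}]
The input is \((G,\lambda)\) together with \(k\) demands \((s_i,t_i)\), where the \(2k\) terminals are distinct and each \(t_i\) is reachable from \(s_i\). A solution gives each demand a trip \((d_i,W_i)\) from \(s_i\) to \(t_i\), so that no two trips collide. Its cost, to be minimized, is \(\sum_{i=1}^k(d_i+\lambda(W_i))\).
\end{definition}

\section{Approximation preliminaries}\label{sec:prelim}
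We write \(c(y)\) for the cost of a solution \(y\), and \(\OPT(x)\) for the optimal cost of an instance \(x\).

\begin{definition}[L-reduction~\cite{PY}]
Let \(\mathcal P\) and \(\mathcal Q\) be minimization problems. An L-reduction from \(\mathcal P\) to \(\mathcal Q\) consists of polynomial-time maps \(f,g\) and constants \(\alpha,\beta>0\). The map \(f\) sends each instance \(x\) of \(\mathcal P\) to an instance of \(\mathcal Q\), the map \(g\) sends each solution \(y\) of \(f(x)\) to a solution \(g(x,y)\) of \(x\), and
\[
\OPT(f(x))\leq\alpha\cdot\OPT(x),\qquad
c(g(x,y))-\OPT(x)\leq\beta\cdot\big(c(y)-\OPT(f(x))\big).
\]
\end{definition}

If an APX-complete problem L-reduces to \(\mathcal Q\), then \(\mathcal Q\) is APX-hard. See~\cite{book} for background.

\section{Hardness of approximation}\label{sec:hardness}
We reduce from the following problem.

\begin{definition}[Vertex Cover]
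Given an undirected graph \(H\), find a smallest set of vertices that contains an endpoint of every edge. We denote its size by \(\tau(H)\).
\end{definition}

\begin{theorem}[Alimonti and Kann~\cite{AK}]\label{thm:vc}
Vertex Cover is APX-complete on graphs of maximum degree at most three.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.45cm,y=1cm,line width=0.8pt,>=latex,
  dot/.style={circle,draw,minimum size=0.5em,inner sep=0pt}]
\foreach \j in {0,...,7}{
  \node[dot,label=above:{\(u_{\j}\)}] (u\j) at (\j,1.3) {};
  \node[dot,label=below:{\(v_{\j}\)}] (v\j) at (\j,-1.3) {};
}
\foreach \p/\q in {0/1,1/2,2/3,3/4,4/5,5/6,6/7}{
  \draw[->] (u\p) -- (u\q);
  \draw[->] (v\p) -- (v\q);
}
\node[dot,label=left:{\(s_e\)}] (s) at (0,0) {};
\node[dot,label=right:{\(t_e\)}] (t) at (7,0) {};
\draw[->,blue] (s) -- node[below right] {\(1\)} (u1);
\draw[->,blue] (u2) -- node[below] {\(5\)} (t);
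\draw[->,blue] (s) -- node[above] {\(3\)} (v3);
\draw[->,blue] (v4) -- node[above] {\(3\)} (t);
\end{tikzpicture}
\caption{The two routes of an edge \(e=uv\) that is the first edge at \(u\) and the second at \(v\). Height increases from left to right, and unlabeled arcs have length 1.}
\label{fig:lanes}
\end{figure}

\begin{theorem}[Bayen, Goodman and Vinitsky~\cite{BGV}]\label{thm:main}
On DAGs with \(\Delta\leq3\), min-sum TDW is APX-hard.
\end{theorem}

\begin{proof}
We give an L-reduction from the problem in Theorem~\ref{thm:vc}. Let \(H\) have maximum degree at most three. Discard its isolated vertices, which does not change \(\tau:=\tau(H)\), and order the edges at each vertex arbitrarily.

\medskip\noindent
\textbf{The map \(f\).} Build a digraph with \(k:=|V(H)|+|E(H)|\) demands as follows (Figure~\ref{fig:lanes}).
\begin{itemize}
\item For each vertex \(v\), create a path \(v_0\to v_1\to\dots\to v_7\), called the \emph{lane} of \(v\), and the demand \((v_0,v_7)\).
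\item For each edge \(e\), create two vertices \(s_e,t_e\) and the demand \((s_e,t_e)\). For each endpoint \(v\) of \(e\), add the arcs \(s_e\to v_{2i-1}\) and \(v_{2i}\to t_e\), where \(e\) is the \(i\)th edge at \(v\).
\end{itemize}
Define heights by \(h(s_e)=0\), \(h(v_j)=j\) and \(h(t_e)=7\), and give each arc \(a\to b\) the length \(h(b)-h(a)\). Height increases along every arc, so the lengths are positive and the digraph is acyclic. Each \(s_e\) and \(t_e\) has degree two, and each lane vertex meets at most one arc outside its lane. Hence \(\Delta\leq3\).

No arc enters \(s_e\) or leaves \(t_e\), so no walk can change lanes. The trip of a vertex therefore follows its own lane. The trip of an edge \(e\) picks an endpoint \(v=p(e)\) and follows \((s_e,v_{2i-1},v_{2i},t_e)\), with \(i\) as above. Thus the only trips whose walks meet are those of \(e\) and \(p(e)\), for each edge \(e\). All sources have height 0, so a trip with delay \(d\) visits each vertex \(a\) of its walk at time \(d+h(a)\). It follows that a solution is precisely a choice of endpoints \(p(e)\in e\) and delays \(d_v,d_e\in\Z_{\geq0}\) such that
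\begin{equation}\label{eq:feasible}
d_e\neq d_{p(e)}\qquad\text{for every edge }e.
\end{equation}
Its cost is \(7k\) plus the sum of all delays.

\medskip\noindent
\textbf{The map \(g\).} Given a solution \(y\), output the vertex cover \(C:=\{p(e)\mid e\in E(H)\}\).

\medskip\noindent
\textbf{The constant \(\beta\).} Pair each \(v\in C\) with one edge \(e\) for which \(p(e)=v\). These pairs are disjoint, and each has \(d_v+d_e\geq1\) by~\eqref{eq:feasible}. Hence \(c(y)\geq7k+|C|\geq 7k+\tau\).

Conversely, take a smallest vertex cover and choose every \(p(e)\) inside it. Give delay 1 to the trips of its vertices, and delay 0 to all other trips. This satisfies~\eqref{eq:feasible} and costs \(7k+\tau\). Therefore
\[
\OPT(f(H))=7k+\tau
\qquad\text{and}\qquad
|C|-\tau\leq c(y)-\OPT(f(H)),
\]
so we can take \(\beta=1\).

\medskip\noindent
\textbf{The constant \(\alpha\).} Every edge meets a given smallest cover, and every vertex lies in that cover or is adjacent to it. So \(|E(H)|\leq3\tau\) and \(|V(H)|\leq4\tau\), which gives \(k\leq7\tau\) and \(\OPT(f(H))\leq50\tau\). We can take \(\alpha=50\). Both \(f\) and \(g\) run in polynomial time, so this is an L-reduction.
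\end{proof}

\begin{remark}
The bound \(\Delta\leq3\) comes from the lanes, and is not inherited from \(H\). If \(H\) has maximum degree at most \(B\), replace 7 by \(2B+1\) throughout. We still get \(\Delta\leq3\) and \(\beta=1\), now with \(k\leq(2B+1)\tau\) and \(\alpha=(2B+1)^2+1\). So the APX-hardness of Vertex Cover for any one constant degree bound would suffice.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also holds when all arcs have length 1. Replace each arc of length \(\ell>1\) in \(f(H)\) by a path of \(\ell\) unit arcs. Each new vertex has degree two and can be used by only one demand, so the solutions and their costs are unchanged.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The APX-hardness of min-sum TDW on DAGs of maximum degree three follows from a direct encoding of Vertex Cover, in which the edges choose endpoints and each chosen endpoint costs one unit of delay. The argument concerns only the min-sum objective, and it yields only a constant-factor gap. It does not address the conjecture of~\cite{BGV} that their \(O(k/\log k)\)-approximation on bounded-degree DAGs is close to the best possible.

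\end{document}
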